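# The Price of a Border in the Set Covering Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set covering machine with $s$ data-dependent balls is described by $s$ centers and up to $s$ borders. On a training set of size $m$, sample compression bounds charge about $\ln m$ for each of these examples. We show that only the centers need to be charged at this rate. For the greedy learning algorithm with any fixed penalty, and for any training error up to one half, the complexity term falls from about $2s\ln m$ to $s\ln m+O(s\ln\ln m)$. The new leading constant is optimal, with or without training errors. For fixed $s$ and no training errors, the worst-case generalization error of the algorithm is $(s\ln m+s\ln\ln m+O(1))/m$. We also give an explicit bound in which a border counts as a training error, together with a version for each class separately.

**Keywords:** Set Covering Machines, Sample Compression, Generalization Bounds, Order Statistics, Lower Bounds.

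## 1. Introduction

The set covering machine (SCM) of Marchand and Shawe-Taylor (2002) uses training examples for two purposes. Some examples are the centers of its balls, and others, the borders, fix the radii. The compression argument of Littlestone and Warmuth (1986) treats both alike and pays for the choice of each among all $m$ examples. But a border cannot be chosen freely. Once the center is known, the possible borders are ordered by distance, and most of them give balls that the learner would reject. In this paper we determine how much this restriction is worth.

The main theorem of Marchand and Shawe-Taylor (2002, Theorem 5) bounds the generalization error by counting the choices of centers, borders and training errors within each class. Hussain et al. (2007) showed that this bound is incorrect as stated, and gave a valid class-dependent replacement. Other valid bounds are due to Graepel et al. (2005), Marchand and Sokolova (2005), and Laviolette et al. (2005). The last of these uses the binomial tail inversion of Langford (2005), and Bazinet et al. (2025) extend its framework to real-valued losses. When a machine is described by $s$ centers and $s$ distinct borders, all of these bounds count the choices of $2s$ examples, at a cost of about $2s\ln m$ for a sparse machine. Laviolette et al. (2005) also code radii by bit strings, which helps when the balls have large margins.

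The logarithm can be removed entirely for *stable* compression schemes, whose output is unchanged when examples outside the compression set are deleted (Bousquet et al., 2020, Hanneke and Kontorovich, 2021, Campi and Garatti, 2023). Garatti and Campi (2026) and Calafiore (2026) give recent refinements, and Carè et al. (2018) construct a ball classifier with guarantees of this kind. These results do not apply to the SCM, since deleting a correctly classified example can change which center is the most useful.

We therefore treat centers and borders differently. Section 2 explains the idea for one ball, and Section 3 fixes the definitions. In Section 4 we first prove an explicit bound that does not count the choices of borders among the training examples (Theorem 6). This halves the leading term when there are few training errors. Our main result, Theorem 10, extends the saving to noisy data. It implies that the greedy algorithm, with fixed penalty and confidence, returns a machine $f$ with

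$$
(m-s)\,\mathrm{kl}_+\!\left(\frac{k+s}{m-s}\,\Big\|\,\mathrm{er}(f)\right)\le s\ln m+O(s\ln\ln m)
$$

whenever the number $k$ of training errors is at most $m/2$. Here $\mathrm{er}(f)$ is the generalization error and $\mathrm{kl}_+$ is the one-sided binary relative entropy. No margin is needed, and the algorithm need not be modified to classify its compression set correctly.

In Section 5 we show that the constant in front of $s\ln m$ cannot be reduced. Lower bounds for specially constructed compression schemes were given by Floyd and Warmuth (1995) and Hanneke and Kontorovich (2019). Ours holds for the greedy algorithm itself, with Euclidean balls.

Several of our tools have earlier origins. Lemma 5 applies the statistically equivalent blocks of Wald (1943), Tukey (1947) and Fraser (1951) to both classes at once. The factor $\binom{k_p+s-1}{k_p}$ in Theorem 6 also appears in bounds for optimization with discarded constraints (Calafiore, 2010, Campi and Garatti, 2011). Lemma 8 is a tail bound for the statistic of Berk and Jones (1979), in the style of Garivier and Cappé (2011). The proof of Theorem 10 uses one step of chaining. Its new ingredient is that greedy optimality allows each radius to be described very coarsely.

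## 2. Centers Versus Borders

How likely is it that a ball with a given center makes no training errors, although its generalization error exceeds $\epsilon$? Suppose that the center is a negative example, that there are $n$ other examples, and that distances have no ties. A union bound over the $n$ possible borders gives $n(1-\epsilon)^{n-1}$.

However, the border must be the nearest positive example. Let $v$ be the probability of drawing a positive point nearer than the border. If $v<\epsilon$, the negative points outside the ball have probability more than $\epsilon-v$, and the other $n-1$ examples must avoid both sets. The probability in question is thus at most

$$
(1-\epsilon)^n+\int_0^\epsilon n(1-\epsilon)^{n-1}\,dv=(1-\epsilon)^n+n\epsilon(1-\epsilon)^{n-1}.
$$

This is the probability that a fixed classifier of error $\epsilon$ makes at most one mistake. The border costs as much as one training error. For $\epsilon$ of order $(\ln n)/n$, the factor $n$ has become a factor of order $\ln n$.

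## 3. Machines Built from Data-dependent Balls

Let $(X,d)$ be a metric space. The training set $S$ consists of $m$ independent examples $(x_i,y_i)$ from an arbitrary distribution, and all functions considered are assumed measurable. Following Marchand and Shawe-Taylor (2002), we call the two labels $\mathcal P$ and $\mathcal N$. The label $\mathcal P$ is the positive one for conjunctions and the negative one for disjunctions.

**Definition 1** *A ball is specified by a center $(x_i,y_i)\in S$ and a border $(x_j,\mathcal P)\in S$. Its score is $\phi(x)=d(x_i,x)$ if $y_i=\mathcal N$, and $\phi(x)=-d(x_i,x)$ if $y_i=\mathcal P$. Its threshold is $\theta=\phi(x_j)$, and it* covers *the points with $\phi(x)<\theta$. A* machine *is a list of $s$ balls, with $1\le s<m$. It outputs $\mathcal N$ on the points covered by some ball, and $\mathcal P$ elsewhere.*

The strict inequality replaces the arbitrarily small adjustment of the radius in the original definition. We write $k_p$ and $k_n$ for the numbers of training errors on the two classes, and $k=k_p+k_n$. The error probabilities conditional on each class are $\mathrm{er}_{\mathcal P}(f)$ and $\mathrm{er}_{\mathcal N}(f)$.

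Algorithm **BuildSCM** with penalty $p\ge0$ repeatedly adds a ball of largest *usefulness*. This is the number of newly covered $\mathcal N$-examples minus $p$ times the number of newly covered $\mathcal P$-examples. When $p=\infty$, no $\mathcal P$-example may be covered. Ties are broken arbitrarily. The algorithm ends when all $\mathcal N$-examples are covered, or at an earlier stopping point.

**Definition 2** *A machine is* border-consistent *if it correctly classifies its borders.*

*It is* $p$-saturated *if the following holds for each of its balls. Whenever the border is replaced so that the threshold increases and the ball covers $j$ more $\mathcal P$-examples, at most $pj$ of the $\mathcal N$-examples misclassified by the machine become covered.*

Marchand and Shawe-Taylor modify **BuildSCM** so that its output is border-consistent. The unmodified algorithm has the second property.

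**Lemma 3** *For finite $p$, every machine returned by* **BuildSCM** *is $p$-saturated. For $p=\infty$, it has $k_p=0$ and is border-consistent.*

**Proof** When a ball was selected, the ball with the same center and the higher threshold was also available. Every $\mathcal N$-example misclassified by the final machine was still uncovered at that time. If more than $pj$ of them lay between the two thresholds, the second ball would have been more useful. The statement for $p=\infty$ is immediate. ■

## 4. Performance Assessment

To break ties between distances, attach to each example an independent variable $u$, uniform on $[0,1]$. Let $\mu$ be the distribution of $z=(x,y,u)$, and split the space of these triples by label as $Z=Z_{\mathcal P}\cup Z_{\mathcal N}$.

Fix the indices of $s$ centers and condition on these examples. We call the other examples *free*. The scores $\phi_1,\dots,\phi_s$ are now fixed, and we regard them as functions on $Z$. Let $\preceq_t$ be the lexicographic order by $(\phi_t,u)$. For $\mathcal P$-examples $v_1,\dots,v_s$, define

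$$
E(\mathbf v)=\{z\in Z_{\mathcal P}: z\preceq_t v_t\text{ for some }t\}\ \cup\ \{z\in Z_{\mathcal N}:\phi_t(z)\ge\phi_t(v_t)\text{ for all }t\}.
$$

This set contains every point misclassified by the machine with borders $v_1,\dots,v_s$.

**Definition 4** *A* sequential rule *selects $v_1,\dots,v_s$ in $s$ stages. At stage $t$ it reads the $\mathcal P$-examples of $S$ in increasing $\preceq_t$ order. After each one it decides whether to stop, using only the centers and the examples read in this and earlier stages. The example $v_t$ is the one at which it stops, or the last one if it never stops. The rule returns $E=E(\mathbf v)$, or $E=\emptyset$ if $S$ has no $\mathcal P$-example.*

**Lemma 5** *Fix a sequential rule. Let $n$ be the number of free examples and let $K$ be the number of them in $E$. There are random variables $U_1\le\dots\le U_n$, distributed as the order statistics of $n$ independent uniform variables, such that $\mu(E)\le U_{K+1}$. Here $U_l=1$ for $l>n$.*

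**Proof** We search for the free examples by sweeping $Z$ in $s+2$ stages. At stage $t\le s$, we sweep $Z_{\mathcal P}$ in increasing $\preceq_t$ order, skipping what has been swept already, until the rule stops or $Z_{\mathcal P}$ is exhausted. The rule can be run alongside the sweep, because every $\mathcal P$-example before the current position is a center or has been found. After these stages $E$ is known. Stage $s+1$ sweeps $E\cap Z_{\mathcal N}$, and stage $s+2$ sweeps the rest of $Z$, both in increasing order of $u$.

Let $V_l$ be the set swept when the $l$th free example is found, with $V_0=\emptyset$, and put $U_l=\mu(V_l)$. We claim that, given the first $l$ examples found, the other $n-l$ are independent with distribution $\mu(\,\cdot\mid Z\setminus V_l)$. This holds for $l=0$.

Suppose it holds for $l$. Until it finds another example, the sweep follows the route it would follow if there were no more free examples. This route is determined by the examples already found. It consists of finitely many pieces, each ordered by some $\preceq_t$ or by $u$. Hence it orders $Z\setminus V_l$, with ties of probability zero. The next example found is the smallest of the remaining examples in this order. Given that example, the others are independent and conditioned to come after it. This proves the claim for $l+1$.

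By the probability integral transform, it also follows that $(U_{l+1}-U_l)/(1-U_l)$ is distributed, given the past, as the minimum of $n-l$ independent uniform variables. This characterizes the uniform order statistics.

At the end of stage $s+1$, the swept set contains $E$, and the free examples found are exactly those in $E$. This remains true if a stage exhausted $Z_{\mathcal P}$, because all $\mathcal P$-examples then belong to $E$. Thus $E\subseteq V_{K+1}$ when $K<n$. ■

Our first bound uses the binomial tail, its inverse, and the usual weights on the nonnegative integers:

$$
\mathrm{Bin}(n,r,\epsilon)=\sum_{i=0}^{\min(r,n)}\binom ni\epsilon^i(1-\epsilon)^{n-i},\qquad
\overline{\mathrm{Bin}}(n,r,\delta)=\max\{\epsilon\in[0,1]:\mathrm{Bin}(n,r,\epsilon)\ge\delta\},\qquad
\zeta(j)=\frac{6}{\pi^2(j+1)^2}.
$$

Let $m_p,m_n$ be the numbers of training examples in each class, and $c_p,c_n$ the numbers of centers. Let $b$ be the number of free $\mathcal P$-examples lying exactly on the threshold of some ball, or $s$ if that is smaller. In the absence of ties, $b$ is the number of borders that are not centers.

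**Theorem 6** *Let $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all border-consistent machines $f$ with distinct centers.*

*(a)*
$$
\mathrm{er}(f)\le\overline{\mathrm{Bin}}\left(m-s,\ k+b,\ \frac{\delta\,\zeta(s)\zeta(k_p)\zeta(k_n+b)}{\binom ms\binom{k_p+s-1}{k_p}}\right).
$$

*(b) If both classes have positive probability, then*
$$
\mathrm{er}_{\mathcal P}(f)\le\overline{\mathrm{Bin}}(m_p-c_p,\ k_p+b,\ \delta')\quad\text{and}\quad
\mathrm{er}_{\mathcal N}(f)\le\overline{\mathrm{Bin}}(m_n-c_n,\ k_n,\ \delta'),
$$
*where*
$$
\delta'=\frac{\delta\,\zeta(c_p)\zeta(c_n)\zeta(k_p)\zeta(b)}{2\binom{m_p}{c_p}\binom{m_n}{c_n}\binom{k_p+s-1}{k_p}}.
$$

**Proof** Order the balls by the indices of their centers. To each vector $\mathbf j=(j_1,\dots,j_s)$ of nonnegative integers we associate a sequential rule. Its stage $t$ stops at the $(j_t+1)$th $\mathcal P$-example that is not covered by the balls of the earlier stages.

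Given $f$, let $j_t$ be the number of $\mathcal P$-examples covered by ball $t$ and by no earlier ball. Then $\sum_t j_t=k_p$. We check by induction on $t$ that the associated rule recovers the thresholds $\theta_t$ of $f$. Among the $\mathcal P$-examples not covered by earlier balls, exactly $j_t$ have score below $\theta_t$. By border-consistency, at least one has score $\theta_t$. Hence $\phi_t(v_t)=\theta_t$.

Every example read before $v_t$ at stage $t$ is covered by one of the first $t$ balls. Consequently each free example in $E$ is a training error of $f$ or one of the $v_t$. Thus $K\le k+b$, and Lemma 5 gives

$$
\mathrm{er}(f)\le\mu(E)\le U_{k+b+1}.
$$

For fixed centers, $\mathbf j$ and $r$, we have $\Pr\{U_{r+1}>\overline{\mathrm{Bin}}(m-s,r,\alpha)\}\le\alpha$. There are $\binom ms$ sets of centers and $\binom{k_p+s-1}{k_p}$ vectors with sum $k_p$. Part (a) follows from a union bound over these and over the values of $s$, $k_p$ and $k_n+b$.

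For (b), condition on all the labels. For given $c_p,c_n$ there are then $\binom{m_p}{c_p}\binom{m_n}{c_n}$ sets of centers. Lemma 5, applied to $\mu(\,\cdot\mid Z_{\mathcal P})$ and the free $\mathcal P$-examples, gives the first inequality as above. The machine produced by a fixed rule is independent of the free $\mathcal N$-examples. Its number of errors on them is therefore conditionally binomial, and inverting the tail gives the second inequality. A union bound with confidence $\delta/2$ for each inequality completes the proof. ■

For example, take $m=10^4$, $s=b=5$, $k=0$ and $\delta=0.05$. Part (a) gives about $0.0069$. The binomial compression bound for ten examples gives about $0.0085$, even if no message is charged. Part (b) keeps the dependence on class sizes sought in the original theorem, but has no term for choosing the borders among the $m_p$ candidates.

A machine without training errors is always border-consistent, so Theorem 6 has the following consequence.

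**Corollary 7** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every machine with $s$ distinct centers and no training errors satisfies*

$$
\mathrm{er}(f)\le\frac sm\,(\ell_0+\ln\ell_0+C),\qquad\text{where }\ \ell_0=\ln\frac{em}{s}+\frac1s\ln\frac1\delta .
$$

**Proof** Let $\tau=(m-s)\,\mathrm{er}(f)/s$. Then $m\,\mathrm{er}(f)\le s(\tau+1)$, so we may assume $\tau>1$. The Chernoff bound gives $\mathrm{Bin}(m-s,s,\mathrm{er}(f))\le(e\tau e^{-\tau})^s$. Since $b\le s$, Theorem 6(a) yields $\tau-\ln\tau\le\ell_0+O(1)$. This first gives $\tau=O(\ell_0)$, and then $\tau\le\ell_0+\ln\ell_0+O(1)$. ■

When $k_p$ is a power of $m$, the factor $\binom{k_p+s-1}{k_p}$ takes back part of the saving. We will avoid it by describing the thresholds only approximately.

Let $\mathrm{kl}(q\|r)=q\ln\frac qr+(1-q)\ln\frac{1-q}{1-r}$. Let $\mathrm{kl}_+(q\|r)$ equal $\mathrm{kl}(q\|r)$ if $q<r$, and zero otherwise. For $q\le r$,

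$$
\mathrm{kl}(q\|r)=\int_q^r\frac{v-q}{v(1-v)}\,dv. \tag{1}
$$

Differentiation shows that $n\,\mathrm{kl}_+(K/n\,\|\,r)$ is nonincreasing in $K$ and nondecreasing in $r$ and $n$.

A union bound over the value of $K$ in Lemma 5 would cost $\ln m$, as much as a center. The next lemma avoids this cost.

**Lemma 8** *For uniform order statistics $U_1\le\dots\le U_n$ and any $x>1$,*

$$
\Pr\Big\{\max_{0\le K<n}n\,\mathrm{kl}_+(K/n\,\|\,U_{K+1})>x\Big\}\le\lceil x\ln 2n\rceil\,e^{1-x}.
$$

**Proof** For $\lambda\in[0,1]$ and $0\le r<1$, let

$$
W_\lambda(r)=\prod_{i=1}^n\left(1-\lambda+\lambda\,\frac{\mathbf 1\{U_i>r\}}{1-r}\right).
$$

Written in terms of the unsorted variables, this is a product of independent nonnegative martingales in $r$, each of mean one. By Ville's inequality, it ever reaches $e^{x-1}$ with probability at most $e^{1-x}$.

On the event of the lemma there is, almost surely, an $r$ such that exactly $K<n$ of the variables are at most $r$ and $n\,\mathrm{kl}_+(K/n\,\|\,r)>x$. Put $h=r-K/n$. If $h\le1/(2n)$, then $h\le\min(r,1-r)$, and

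$$
n\,\mathrm{kl}(K/n\,\|\,r)\le\frac{nh^2}{r(1-r)}\le2nh\le1,
$$

a contradiction. Hence $\lambda^*=h/r$ lies in $[1/(2n),1]$.

The function $\lambda\mapsto\ln W_\lambda(r)$ is concave, vanishes at zero, and equals $n\,\mathrm{kl}(K/n\,\|\,r)$ at $\lambda^*$. It therefore exceeds $x-1$ on $[(1-1/x)\lambda^*,\lambda^*]$. This interval contains one of the numbers $(1-1/x)^l$ with $1\le l\le\lceil x\ln2n\rceil$. A union bound over them gives the result. ■

**Lemma 9** *For $q,r,q',r'\in[0,3/4]$,*

$$
\Big|\sqrt{\mathrm{kl}_+(q\|r)}-\sqrt{\mathrm{kl}_+(q'\|r')}\Big|\le6\big|\sqrt q-\sqrt{q'}\big|+6\big|\sqrt r-\sqrt{r'}\big|.
$$

**Proof** For $0<q<r$, Equation 1 gives $\mathrm{kl}(q\|r)\ge(r-q)^2/(2r)$. Moreover,

$$
\partial_r\mathrm{kl}=\frac{r-q}{r(1-r)},\qquad
|\partial_q\mathrm{kl}|=\ln\frac rq+\ln\frac{1-q}{1-r}\le\frac{r-q}{\sqrt{qr}}+\frac{r-q}{1-r}.
$$

Hence the derivatives of $\sqrt{\mathrm{kl}}$ with respect to $\sqrt q$ and $\sqrt r$ are both at most $\sqrt2/(1-r)<6$ in absolute value. The claim follows because $\mathrm{kl}_+$ is continuous and vanishes for $q\ge r$. ■

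We measure the deviation of a machine from its training error by

$$
\Psi(f)\stackrel{\mathrm{def}}{=}(m-s)\,\mathrm{kl}_+\!\left(\frac{k+s}{m-s}\,\Big\|\,\mathrm{er}(f)\right).
$$

By Lemma 9, for error rates below $3/4$, writing $k+s$ in place of $k$ changes $\sqrt{\Psi}$ by only $O(\sqrt s)$. It therefore has no effect on the leading constant of a bound of order $s\ln m$.

**Theorem 10** *There is an absolute constant $C$ with the following property. Let $m\ge8$ and $\delta\in(0,1)$, and write $L=s\ln m+\ln(1/\delta)$. With probability at least $1-\delta$, every machine $f$ with $k\le m/2$ training errors satisfies*

$$
\Psi(f)\le L+s\ln w+C\,s\ln\frac Ls
$$

*for each of the following values of $w$:*

*(i) $w=(k_p+1)/s$;*

*(ii) $w=1+p$, for any $p\ge 0$ such that $f$ is $p$-saturated;*

*(iii) $w=m/k$, if $k\ge1$.*

**Proof** Put $n=m-s$ and $\ell=L/s$, so that $\ell\ge\ln m\ge2$. Let $N(D)$ be the number of training examples in a set $D\subseteq Z$, and let $E_f\subseteq Z$ be the set misclassified by $f$. Sort the balls by the indices of their centers, which may repeat. There are $\binom{m+s-1}{s}\le(2em/s)^s$ such lists of indices.

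For a list of centers and a vector $\mathbf j$ of nonnegative integers, we define two approximate error sets.

- $E_1(\mathbf j)=E(\mathbf v)$, where $v_t$ is the $(j_t+1)$th $\mathcal P$-example in the order $\preceq_t$, or the last one if there are fewer. This set is returned by a sequential rule.
- $E_2(\mathbf j)=(Z_{\mathcal P}\cap G)\cup(Z_{\mathcal N}\setminus G)$, where $G=\bigcup_t\{z:F_t(z)\le j_t/m\}$ and $F_t(z)=\mu\{z':z'\preceq_t z\}$. This set does not depend on the free examples. Note that $F_t$ is uniformly distributed under $\mu$.

*A bound for the approximate sets.* We claim that, with probability at least $1-\delta/2$,

$$
n\,\mathrm{kl}_+\big(N(E)/n\,\|\,\mu(E)\big)\le L+s\ln(M/s)+O(s\ln\ell) \tag{2}
$$

for all $s$, all lists of centers, all powers of two $g,M\in[1,8m]$, all $\mathbf j\in\{0,g,\dots,(M-1)g\}^s$, and both $E=E_1(\mathbf j)$ and $E=E_2(\mathbf j)$.

For one such choice, the left side exceeds $x>1$ with probability at most $\lceil x\ln2m\rceil e^{1-x}$. For $E_1$ this follows from Lemmas 5 and 8, and for $E_2$ from the Chernoff bound. In both cases we use monotonicity: there are at least $n$ free examples, and at most $N(E)$ of them lie in $E$.

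Allot to this choice the failure probability $e^{-y}$, where

$$
e^y=\frac4\delta\left(\frac{4emM}{s}\right)^s(\log_2 16m)^2 .
$$

These probabilities sum to at most $\delta/2$. We have $y\le L+s\ln(M/s)+O(s\ln\ell)$ and $1<y=O(L)$. It thus suffices to take $x=y+\ln(C'L\ln2m)$ for a large absolute constant $C'$. The added term is $O(s\ln\ell)$, which proves (2).

*A bound for the differences.* With probability at least $1-\delta/2$, we also have

$$
\big|\sqrt{N(D)}-\sqrt{m\mu(D)}\big|=O(\sqrt L) \tag{3}
$$

for every machine $f$, every approximate set $E$ with the same centers, and both $D=E_f\setminus E$ and $D=E\setminus E_f$.

Indeed, $D$ is determined by at most $3s$ examples: the centers, the borders and, for $E_1$, the $v_t$. For $E_2$ we also need $\mathbf j$, whose entries may be capped at $m$. There are at most $4(m+1)^{3s}$ such descriptions. Fix one and condition on the examples it lists. Suppose that $n'$ other examples remain and that $N'$ of them lie in $D$. The Chernoff bound and the inequality $\mathrm{kl}(q\|r)\ge(\sqrt q-\sqrt r)^2$ give

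$$
\Pr\big\{|\sqrt{N'}-\sqrt{n'\mu(D)}|>\sqrt x\big\}\le2e^{-x}.
$$

Restoring the listed examples changes each square root by at most $\sqrt{3s}$. A union bound with $x=\ln(16\cdot2^s(m+1)^{3s}/\delta)=O(L)$ proves (3).

From now on we assume (2) and (3). Fix $f$, and let $a_t\le k_p$ be the total number of $\mathcal P$-examples covered by ball $t$.

*Exact ranks.* For $E=E_1(\mathbf a)$ we have $\phi_t(v_t)=\theta_t$ for every $t$. Hence $E\supseteq E_f$ and $N(E)\le k+s$. Applying (2) with $g=1$ and $k_p+1\le M\le2(k_p+1)$ proves case (i).

*Rounded ranks.* In cases (ii) and (iii) we have $w\ge1$. Put $\gamma=1/(A\ell^2)$, where $A\ge1$ is an absolute constant to be chosen below. The constants in our $O(\cdot)$ terms will not depend on $A$. If $\gamma k\le wL$, then $(k_p+1)/s\le2Aw\ell^3$, and the claim follows from case (i). We may therefore assume

$$
wL\le\gamma k. \tag{4}
$$

In case (ii), let $g$ be the largest power of two not exceeding $\gamma k/(ws)$. Round each $a_t$ up to a multiple $j_t$ of $g$, and let $E=E_1(\mathbf j)$. Since ball $t$ does not cover its own border, there are at least $a_t+1$ $\mathcal P$-examples, and so $\phi_t(v_t)\ge\theta_t$. The examples in $E\setminus E_f$ are $\mathcal P$-examples, and ball $t$ contributes at most $j_t+1-a_t\le g$ of them. The examples in $E_f\setminus E$ are misclassified $\mathcal N$-examples that become covered when some threshold $\theta_t$ is raised to $\phi_t(v_t)$. By saturation, each ball contributes at most $pg$ of them. Therefore

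$$
N(E\triangle E_f)\le(1+p)sg\le\gamma k,\qquad j_t/g\le k/g+1\le2ws/\gamma+1.
$$

In case (iii), let $g$ be the largest power of two not exceeding $\gamma k/s$. Round $m\,\mu\{\phi_t<\theta_t\}$ up to a multiple $j_t$ of $g$, and let $E=E_2(\mathbf j)$. The set $\{F_t\le j_t/m\}$ contains $\{\phi_t<\theta_t\}$ and exceeds it in probability by at most $g/m$. Therefore

$$
m\,\mu(E\triangle E_f)\le sg\le\gamma k,\qquad j_t/g\le m/g+1\le2ws/\gamma+1.
$$

In both cases $1\le g\le m$, and (2) applies with some $M\le\min(8m,\,8ws/\gamma)$. Writing $\Psi'$ for its left side, we obtain

$$
\Psi'\le L+s\ln w+s\ln A+O(s\ln\ell)\qquad\text{and}\qquad\Psi'=O(L). \tag{5}
$$

*Returning to $f$.* Let $D$ be either of the two set differences. One of $N(D)$ and $m\mu(D)$ is at most $\gamma k$. By (3) and (4), both are $O(\gamma k)$, and they differ by $O(\sqrt{\gamma kL})$. Since $s\le L\le\sqrt{\gamma kL}$, it follows that $|N(D)-n\mu(D)|=O(\sqrt{\gamma kL})$.

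Put $q=(k+s)/n$, $q'=N(E)/n$ and $h=\max(0,\mu(E)-q')$. The estimates for the two differences give

$$
|q'-q|=O(\gamma q),\qquad \mathrm{er}(f)\le q+h+\eta,\qquad\text{where }0\le\eta=O\big(\sqrt{\gamma kL}/n\big).
$$

We have $q\le1/2+O(\gamma)$ and $\eta=O(\gamma)$. Pinsker's inequality, (4) and (5) give $h=O(\sqrt\gamma)$. We now choose $A$ large enough that $q'+h$ and $q+h+\eta$ are at most $3/4$. By Equation 1,

$$
\mathrm{kl}(q\|q+h)=\int_0^h\frac{v\,dv}{(q+v)(1-q-v)}\le(1+O(\gamma))\,\mathrm{kl}(q'\|q'+h),
$$

because the ratio of the two integrands is at most $(1+|q'-q|/q)(1+4|q'-q|)$. Lemma 9 then yields

$$
\sqrt{\Psi(f)}\le\sqrt{(1+O(\gamma))\Psi'}+3\eta\sqrt{n/q}\le\sqrt{(1+O(\gamma))\Psi'}+O(\sqrt{\gamma L}).
$$

Squaring and using $\Psi'=O(L)$, we find $\Psi(f)\le\Psi'+O(\sqrt\gamma\,L)\le\Psi'+O(s)$. The theorem follows from (5). ■

**Corollary 11** *Fix $\delta\in(0,1)$ and $p\in[0,\infty]$. With probability at least $1-\delta$, at every stopping point with $k\le m/2$, the machine returned by* **BuildSCM** *satisfies*

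$$
\Psi(f)\le s\ln m+O(s\ln\ln m).
$$

*On the same event, every machine with $k\le m/2$, however obtained, satisfies $\Psi(f)\le\frac32s\ln m+O(s\ln\ln m)$.*

**Proof** Use Lemma 3, with case (ii) for finite $p$ and case (i) for infinite $p$. For the last statement, the smaller of the values of $w$ in (i) and (iii) is at most $\sqrt{2m}$. ■

To compare with earlier bounds, consider a machine returned by **BuildSCM** with $s=m^{o(1)}$ balls and $b=s$. If $k=o(s\ln m)$, the corollary gives $\mathrm{er}(f)\le(1+o(1))\,s\ln m/m$, which is half the compression bound. If $k/(s\ln m)\to\infty$, it gives

$$
\mathrm{er}(f)\le\frac km+(1+o(1))\sqrt{\frac{2k}{m}\Big(1-\frac km\Big)\frac{s\ln m}{m}},
$$

and the second term is smaller than in the compression bound by a factor of $\sqrt2$.

## 5. Lower Bounds for the Greedy Algorithm

Could a further argument make the centers cheaper as well? The next theorem shows that it could not. In part (a), the parameter $\rho$ sets the noise level and may depend on $m$.

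**Theorem 12** *Let $m$ be sufficiently large and let $1\le s\le\sqrt m$. In each of the following cases, there is a distribution on a finite subset of a Euclidean space for which the stated event has probability at least $3/4$. The $o(1)$ terms depend only on $m$.*

*(a) Let $\rho\in[0,1/10]$.* **BuildSCM** *with $p=1$ and stopping point $s$ returns a machine with $s$ balls such that $k\le\rho m$, $\mathrm{er}(f)\ge(1-o(1))\rho$, and*

$$
\Psi(f)\ge(1-o(1))\,s\ln(m/s).
$$

*(b) Let $p\in[1,\infty]$.* **BuildSCM** *without early stopping returns a machine with $s$ balls and no training errors such that*

$$
\mathrm{er}(f)\ge\frac sm\Big(\ln\frac ms+\ln\ln\frac ms-\ln\ln3s-8\Big).
$$

**Proof** We draw the distances at random and show that the event has probability at least $8/9-o(1)$ over the distances and the training set. Some fixed choice of distances then has the required property. In this proof $n=m/s$. The construction has parameters $\beta\in[1/\ln m,1/30]$ and $\epsilon\in(0,1/6]$, and we put $\nu=1-3\beta$.

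*The distribution.* There are $s$ clusters, each consisting of three groups:

- the *hubs*, with label $\mathcal N$ and total probability $\beta/s$;
- the *ordinary* $\mathcal N$-points, with total probability $\nu/(2s)$;
- the *ordinary* $\mathcal P$-points, with total probability $\nu/(2s)$.

One further group of $\mathcal P$-points lies outside the clusters and has probability $2\beta$. Every group consists of $T$ equally likely points.

For each hub $c$ and ordinary point $x$ in the same cluster, draw an independent $\xi_{cx}$, uniform on $[0,1]$. Define a symmetric function $\omega$ by

$$
\omega(c,x)=\begin{cases}\xi_{cx}&\text{if $x$ has label }\mathcal N,\\ \xi_{cx}+1-2\epsilon&\text{if $x$ has label }\mathcal P.\end{cases}
$$

Set $\omega=0$ between hubs of the same cluster, and $\omega=2$ for all other pairs of distinct points. For small $\alpha>0$, the matrix with unit diagonal and off-diagonal entries $-\alpha\omega$ is positive definite. It is thus the Gram matrix of points with squared distances $2+2\alpha\omega$. These distances are ordered as the values of $\omega$, so we measure thresholds on the scale of $\omega$.

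A ball centered at a hub, with threshold $\theta\in(0,2]$, covers the hubs of its cluster and the ordinary points of its cluster with $\omega<\theta$. It covers nothing else. If the $\xi_{cx}$ were spread exactly uniformly, its error rates on the two ordinary groups would sum to at least $2\epsilon$, for every $\theta$.

Take $T$ large enough that the following hold with probability $1-o(1)$. First, no point is drawn twice. Second, for every hub, the empirical distribution function of the $\xi_{cx}$ over each ordinary group is uniformly within $m^{-2}$ of the uniform one. This is possible by the Dvoretzky–Kiefer–Wolfowitz inequality, which bounds the total failure probability by $4sTe^{-2T/m^4}$. Every machine consisting of one hub-centered ball per cluster then has

$$
\mathrm{er}(f)\ge\nu\epsilon-m^{-2}. \tag{6}
$$

By the Chernoff bound, with probability $1-o(1)$ the number of training examples in every group is within a factor $1\pm n^{-1/3}$ of its expectation. In the probability estimates below, we condition on a draw of distinct points with such counts. The $\xi_{cx}$ remain independent and uniform under this conditioning.

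*The greedy steps.* Suppose that each cluster $i$ has a hub-centered ball making at most $\kappa_i\le n/10$ training errors in that cluster. Suppose also that either $p=1$, or $p\ge1$ and all $\kappa_i=0$. We claim that the first $s$ steps select one hub-centered ball per cluster, with at most $\kappa_i$ errors in cluster $i$.

We argue by induction on the steps. The assumed ball in an untouched cluster has usefulness at least $0.3n$. Each of the following competitors is less useful.

- A ball centered at a hub of a cluster already used gains at most $n/10$ examples.
- A ball centered at an ordinary $\mathcal N$-point covers only itself and hubs of its cluster, hence at most $2\beta n+1$ examples.
- A ball centered at a $\mathcal P$-point covers nothing, or everything except its center. Uncovered $\mathcal P$-examples outnumber uncovered $\mathcal N$-examples at the start, and every ball selected so far preserves this. So such a ball does not have positive usefulness.

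The selected ball is thus centered at a hub of an untouched cluster. For $p=1$, the usefulness of such a ball is the number of $\mathcal N$-examples in its cluster minus its number of errors there. For $p\ge1$, it attains that number of $\mathcal N$-examples exactly when it makes no errors there. This proves the claim.

To find the assumed balls we may use any threshold in $(0,2]$, since raising it to the next $\mathcal P$-example adds no training error.

*Part (a).* Take $\beta=1/\ln m$, and define $\epsilon>\rho$ by

$$
n\,\mathrm{kl}(\rho\|\epsilon)=\Lambda\stackrel{\mathrm{def}}{=}\ln n-(\ln n)^{2/3}.
$$

For large $m$ we have $1/m\le\epsilon\le1/6$. Let $n_i\le n$ be the number of ordinary examples in cluster $i$, and put $\kappa_i=\lfloor\rho n_i\rfloor$. At threshold $1-\epsilon$, the numbers of errors made by the different hubs of this cluster are independent binomial variables with parameters $n_i$ and $\epsilon$.

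Zubkov and Serov (2013) prove that, for integers $0\le\kappa<n_i\epsilon$,

$$
\mathrm{Bin}(n_i,\kappa,\epsilon)\ge\Phi\Big(-\sqrt{2n_i\,\mathrm{kl}(\kappa/n_i\,\|\,\epsilon)}\Big),
$$

where $\Phi$ is the standard normal distribution function. By Lemma 9, $\sqrt{n_i\,\mathrm{kl}(\kappa_i/n_i\,\|\,\epsilon)}\le\sqrt\Lambda+6$. So each hub makes at most $\kappa_i$ errors with probability at least $\exp(-\Lambda-O(\sqrt\Lambda))$. The training set has at least $\beta n/2$ hubs in each cluster, and the expected number of successful ones exceeds $\ln m$ for large $m$. Hence all clusters have a successful hub with probability at least $1-s/m$.

By Chebyshev's inequality, $\sum_i n_i\le\nu m+\sqrt m$ with probability at least $1-3\beta$. The greedy machine then has $k\le\rho\sum_i n_i\le\rho m$, and

$$
\sqrt{\frac{k+s}{m-s}}\le\sqrt{\nu\rho}+O\big(\sqrt{s/m}\big).
$$

Equation 6 gives $\mathrm{er}(f)\ge(1-o(1))\rho$. A change of variable in Equation 1 gives $\mathrm{kl}(\nu\rho\|\nu\epsilon)\ge\nu^2\,\mathrm{kl}(\rho\|\epsilon)$, since $1-v\ge\nu(1-\nu v)$ for $v\le1/2$. Combining these facts with (6), monotonicity and Lemma 9, we obtain

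$$
\sqrt{\frac{\Psi(f)}{m-s}}\ge\nu\sqrt{\frac{s\Lambda}{m}}-O\big(\sqrt{s/m}\big).
$$

This proves (a).

*Part (b).* Take $\beta=1/30$, and define $\epsilon$ by

$$
\nu\epsilon n=\tau\stackrel{\mathrm{def}}{=}\ln n+\ln\ln n-\ln\ln3s-7.
$$

A hub has a ball without errors in its cluster if all ordinary $\mathcal N$-examples of the cluster are nearer to it than all ordinary $\mathcal P$-examples. Adding examples makes this less likely, so we may assume that both groups have $n_0=\lceil(1+n^{-1/3})\nu n/2\rceil$ examples. Let $v$ be the smallest $\xi_{cx}$ among the $\mathcal P$-examples. Integrating over $v$, we see that the probability is at least

$$
\int_0^{2\epsilon}n_0(1-v)^{n_0-1}(1-2\epsilon+v)^{n_0}\,dv\ \ge\ 2\epsilon n_0(1-2\epsilon)^{n_0}\ \ge\ (1-o(1))\,\tau e^{-\tau}\ \ge\ \frac{e^7\ln3s}{4n}.
$$

These events are independent for the hubs of a cluster, of which the training set has at least $n/60$. Since $e^7/240>2$, a given cluster has no successful hub with probability at most $(3s)^{-2}$. Thus all clusters have one with probability at least $8/9$. The algorithm then stops after $s$ steps without training errors, and (6) gives $m\,\mathrm{er}(f)\ge s\tau-1/m$. This proves (b). ■

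For $s=m^{o(1)}$, part (a) matches the leading term of Corollary 11, from the noiseless case up to a constant error rate. For fixed $s$ and fixed $\delta<3/4$, part (b) and Corollary 7 show that the best distribution-free bound for a run with $p\ge1$ that ends with $s$ balls and no training errors is

$$
\frac{s\ln m+s\ln\ln m+O(1)}{m}.
$$

## 6. Conclusion and Outlook

The two kinds of examples stored by a set covering machine have different statistical costs. Without training errors, a center costs $\ln m$ and a border costs $\ln\ln m$, and neither charge can be reduced. With training errors, the greedy choice of radii keeps the cost of a border at $O(\ln\ln m)$.

Several questions remain. We have not optimized the constant in Theorem 10, so Theorem 6 is the bound to use for numerical model selection. Older bounds can still be smaller than Theorem 6 when $k_p$ is large, especially if many balls share a border. Our upper and lower bounds with training errors differ by $s\ln s$, which matters when $s$ is a power of $m$. The lower bounds also use a dimension that grows with $m$.

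Finally, a machine that is not saturated for a bounded $p$, such as one that the modified algorithm of Marchand and Shawe-Taylor may return, is covered by cases (i) and (iii) of Theorem 10. These give the leading constant $1$ when $k_p=m^{o(1)}$ or $k=m^{1-o(1)}$, and at most $3/2$ in between. We do not know the best constant for arbitrary machines in that intermediate range.

## References

M. Bazinet, V. Zantedeschi, and P. Germain. Sample compression unleashed: New generalization bounds for real valued losses. In *Proceedings of AISTATS*, 2025.

R. H. Berk and D. H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:47–59, 1979.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of COLT*, 2020.

G. C. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20:3427–3464, 2010.

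G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280, 2011.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

A. Carè, F. A. Ramponi, and M. C. Campi. A new classification algorithm with guaranteed sensitivity and specificity for medical applications. *IEEE Control Systems Letters*, 2:393–398, 2018.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, 22:372–381, 1951.

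S. Garatti and M. C. Campi. Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *Proceedings of COLT*, 2011.

T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 59:55–76, 2005.

S. Hanneke and A. Kontorovich. A sharp lower bound for agnostic learning with sample compression schemes. In *Proceedings of ALT*, 2019.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proceedings of ALT*, 2021.

Z. Hussain, F. Laviolette, M. Marchand, J. Shawe-Taylor, S. C. Brubaker, and M. D. Mullin. Revised loss bounds for the set covering machine and sample-compression loss bounds for imbalanced data. *Journal of Machine Learning Research*, 8:2533–2549, 2007.

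J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

F. Laviolette, M. Marchand, and M. Shah. Margin-sparsity trade-off for the set covering machine. In *Proceedings of ECML*, pages 206–217, 2005.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

M. Marchand and J. Shawe-Taylor. The set covering machine. *Journal of Machine Learning Research*, 3:723–746, 2002.

M. Marchand and M. Sokolova. Learning with decision lists of data-dependent features. *Journal of Machine Learning Research*, 6:427–451, 2005.

J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case. *Annals of Mathematical Statistics*, 18:529–539, 1947.

A. Wald. An extension of Wilks' method for setting tolerance limits. *Annals of Mathematical Statistics*, 14:45–55, 1943.

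A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57:539–544, 2013. arXiv:1207.3838.
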